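# Imitation Learning in Time-Invariant Environments Has No Error Compounding, Even Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline imitation learning in episodic Markov decision processes with $S$ states and horizon $H$, where the learner receives $N$ expert trajectories and nothing else. In general the suboptimality is of order $SH^2/N$. Rajaraman et al. (2020, 2021) reduced this to $SH^{3/2}/N$ for deterministic experts by giving the learner the transitions, and asked whether $SH/N$ is possible.

We show that if the transitions and the reward do not change with time, then expected suboptimality $\widetilde O(SH/N)$ is possible with no knowledge of the transitions, no interaction, and no assumption on the expert. The expert may be time-varying, randomized, history-dependent and suboptimal. The learner runs in polynomial time, and the bound does not depend on the number of actions. When the total reward is at most one the bound is $\widetilde O(S/N)$, the rate for imitating a single decision.

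These rates are minimax optimal up to logarithms. Both invariances are needed, since dropping either one restores the $SH^2/N$ lower bound. For deterministic experts we also attain the optimal $H^{3/2}/N$ rate for the absolute error in value, again without the transitions.

## 1 Introduction

A driver or a pilot can show how a task is done more easily than they can write down the objective behind it. Imitation learning (IL) asks for a policy that performs as well as such an expert, given only recordings of the expert at work. The central obstacle is that errors compound: every step offers a chance to make a mistake, and one mistake can cost the rest of the episode.

We work with a Markov decision process (MDP) with a state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$, an initial distribution $\rho$ and a horizon $H$. The MDP is *time-invariant* if one kernel $P(\cdot\mid s,a)$ and one reward $r(s,a)\ge0$ apply at every step. A policy is any randomized rule for choosing an action from the history of the episode. Its value is
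$$J(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^H r(s_t,a_t)\Big].$$
The learner sees the states and actions of $N$ independent episodes of an expert $\pi^*$. It knows neither $\rho$, $P$ nor $r$. It outputs a policy $\widehat\pi$, whose *suboptimality* is $J(\pi^*)-J(\widehat\pi)$. Let $R$ be the largest expected $H$-step reward over all policies and starting states, so $R\le H$ when $r\le1$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithms.

For rewards in $[0,1]$, behavior cloning can amplify its classification error by $H^2$ (Ross and Bagnell, 2010). Rajaraman et al. (2020) proved that every learner suffers $SH^2/N$ in the worst case. They also showed that $SH^{3/2}/N$ is achievable for deterministic experts when the transitions are known. Rajaraman et al. (2021) attribute this gain to the learner's ability to plan a recovery from its mistakes. They obtained a bound nearly linear in $H$ for a particular four-state MDP, and left the general case open.

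The $H^2$ lower bound uses an environment that changes at every step. Most environments do not change in this way. Experts, however, do: they follow plans, remember the past and react to deadlines. Even the optimal policy of a time-invariant MDP depends on time.

Neither standard form of cloning exploits this situation. Cloning each step separately must learn $SH$ decisions, and it pays $H^2$. Pooling all steps into one stationary policy is not even consistent. For example, take a state with an action *stay* of reward $1/H$ and an action *leave* of reward $1$ that ends all rewards. The optimal expert leaves at the last step. The pooled policy leaves with probability $1/H$ at each step. For $H\ge2$ it loses a fraction $(1-1/H)^H\ge1/4$ of the value, however large $N$ is.

This raises three questions.

1. Does the quadratic barrier persist when only the expert varies with time?
2. In that case, does knowing the transitions improve the minimax rate?
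3. Once the total reward is normalized, is imitating a long episode harder than imitating one decision?

### Main Contributions

Up to logarithms, the answer to all three questions is no.

1. We give an offline algorithm, Mimic-Rewind, whose expected suboptimality is $\widetilde O(RS/N)$ for every expert in every time-invariant MDP (Theorem 1). It builds no model and does no planning.
2. This rate cannot be improved even with known transitions. If either the reward or the transitions may vary with time, the $SH^2/N$ lower bound returns (Theorem 2).
3. For deterministic experts, a simpler offline algorithm has $\mathbb E|J(\pi^*)-J(\widehat\pi)|\lesssim SH^{3/2}/N$ (Theorem 3). In $H$ and $N$, this matches the lower bound that Rajaraman et al. (2021) proved for learners that know the transitions.

The table compares upper bounds for rewards in $[0,1]$. The first three rows also allow time-varying environments.

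| Source | Transitions | Expert | Suboptimality |
|---|---|---|---|
| Rajaraman et al. (2020) | unknown | Markov | $SH^2\log N/N$ |
| Rajaraman et al. (2020, 2021) | known | deterministic, Markov | $SH^{3/2}/N$ |
| Foster et al. (2024) | unknown | deterministic, stationary | $SH\log\lvert\mathcal A\rvert/N$ |
| Theorem 1 | unknown | arbitrary | $SH\log^4(2SHN)/N$ |

## 2 Related work

The closest result is that of Foster et al. (2024). They show that log-loss cloning has suboptimality $O(R\log|\Pi|/N)$ when the total reward is at most $R$ and the expert is deterministic and lies in a known class $\Pi$. This removes compounding for stationary experts. For time-varying tabular experts, $\log|\Pi|=SH\log|\mathcal A|$ and the bound is quadratic again. We place the stationarity assumption on the environment and none on the expert.

Swamy et al. (2022) and Xu et al. (2023) obtain the $H^{3/2}$ rate using access to the environment. Other work replaces assumptions on the expert by assumptions on rewards or values. Joshi et al. (2025) treat contextual bandits, Moulin et al. (2025) treat discounted problems at slower rates, and Viano et al. (2026) query the expert. In a discounted problem every policy has a stationary equivalent, so the deadline that causes our difficulty is absent.

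Our third question is the imitation analogue of one that Jiang and Agarwal (2018) asked for reinforcement learning. For time-invariant MDPs it has been studied by Zhang et al. (2021), Li et al. (2021) and Zhou et al. (2026), among others. Those learners observe rewards and explore.

Several ingredients have precedents. Fonteneau et al. (2013) stitch logged transitions into artificial trajectories. Kowshik et al. (2021) read data in reverse order to remove a bias caused by dependence. Lemma 1 uses the stopping-set property of Poisson processes (Zuyev, 1999). The cancellation in Lemma 2 is a form of the shift invariance behind Kac's (1947) recurrence formula. We prove the versions we need. From Rajaraman et al. (2020, 2021) we take Poissonization, the sample split in Section 4, the aim of matching the expert in expectation, and the use of rare decisions in lower bounds.

## 3 Minimax bounds for time-invariant MDPs

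Let $p(s)$ be the probability that the expert visits $s$ during an episode, and put
$$\varepsilon_N=\sum_{s\in\mathcal S}\min\{p(s),1/N\}.$$
Then $1/N\le\varepsilon_N\le S/N$.

**Theorem 1.** *Mimic-Rewind runs in time $\mathrm{poly}(S,H,N)$. For every time-invariant MDP and every expert, its output satisfies*
$$J(\pi^*)-\mathbb E[J(\widehat\pi)]\;\lesssim\;R\,\varepsilon_N\log^4(2SHN)\;\le\;\frac{RS\log^4(2SHN)}{N}.$$

The learner thus pays once for each state, where cloning pays for each pair of a state and a time. Its output is a randomized policy with internal memory.

Let $d^\pi(s,a)$ be the expected number of times that $\pi$ plays $a$ at $s$ in an episode.

**Corollary 1.** *In every time-invariant MDP:*

*(a) For every expert, $\|\mathbb E[d^{\widehat\pi}]-d^{\pi^*}\|_1=\widetilde O(SH/N)$.*

*(b) If the expert is optimal, the suboptimality is $\widetilde O(RS/N)$ with probability $0.99$.*

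*(c) For every expert, $\widetilde O(S\log(1/\delta)/\epsilon^3)$ demonstrations suffice for suboptimality at most $\epsilon R$ with probability $1-\delta$.*

Part (a) is a nearly unbiased realization of all the expert's visit counts at once. It gives the rate that Rajaraman et al. (2021) asked for, up to logarithms. Their question assumed known transitions and allowed time variation, whereas we assume time invariance and no knowledge.

**Theorem 2.** *Let the rewards lie in $[0,1]$.*

*(a) Let $S\ge2$ and $|\mathcal A|=2$. Every learner, even one that knows $\rho$ and $P$, has expected suboptimality $\gtrsim\min\{H,SH/N\}$ on some time-invariant MDP.*

*(b) Let $H\ge3$, $|\mathcal A|=2H$ and $S\ge C\log^3H$ for a universal constant $C$. Suppose the transitions are time-invariant but the reward need not be. Then every offline learner has expected suboptimality $\gtrsim\min\{H,SH^2/N\}$ on some instance. The same holds if the reward is time-invariant but the transitions need not be.*

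*In each case the expert is deterministic and optimal.*

Part (a) is the argument of Rajaraman et al. (2020), which we include to show that its instance is time-invariant. Rescaling its reward gives $R\min\{1,S/N\}$ for any $R$.

## 4 Deterministic experts: reading the demonstrations backwards

Two ideas already appear in a simple case. The first is a *virtual time*. When the learner copies an action that the expert played at time $u$, it continues as if the time were $u+1$. Time invariance ensures that the action has the same effect.

The second idea handles dependence. The later part of a demonstration depends on the outcome of the copied action, while the learner draws a new outcome. Using that later part would introduce a bias. So after copying a step, the learner consults only that step and the data listed before it.

Divide time into *blocks* of $W$ consecutive steps. A *cell* is a set $B\times\{s\}$, where $B$ is a block and $s$ is a state. In this section $W=\lceil\sqrt H\rceil$, and the expert plays a deterministic action $\pi_t^*(s)$.

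Split the data into sets $D_1,D_2$ of $n=\lfloor N/2\rfloor$ trajectories each. Call $(t,s)$ *known* if it occurs in $D_1$. List the steps of $D_2$ at unknown pairs, ordered by trajectory and then by time. Call them *records*, and let $t_j$ be the time of record $j$.

The learner stores a virtual time $t$ and an index $j$. At state $s$ it acts as follows.

- If $(t,s)$ is known, it plays $\pi_t^*(s)$ and increases $t$ by one.
- Otherwise it finds the last record $j'\le j$ in the cell of $(t,s)$. It plays that record's action and sets $(t,j)\leftarrow(t_{j'}+1,j')$.
- If there is no such record, or if $t>H$, it plays a fixed action from then on.

Let $\pi^{(i)}$ start with $t=1$ and with $j$ equal to the number of records in the first $i-1$ trajectories of $D_2$. The policy $\widehat\pi$ follows $\pi^{(i)}$ for a uniformly random $i\le n$.

**Theorem 3.** *Let $N\ge2$. For every time-invariant MDP with rewards in $[0,1]$ and every deterministic Markov expert,*
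$$\mathbb E\,|J(\pi^*)-J(\widehat\pi)|\le 18\,SH^{3/2}/N.$$

Theorem 3 of Rajaraman et al. (2021) states that for $H\ge2$ and $N\ge6H$, every learner that knows the transitions has suboptimality $\gtrsim H^{3/2}/N$ with constant probability on some three-state MDP. Their instance is time-invariant and its expert is deterministic and Markov. Our bound is therefore optimal in $H$ and $N$ in that range. Their lower bound is consistent with Theorem 1, because the learner may also outperform a suboptimal expert.

## 5 Arbitrary experts with no error compounding

The scheme above pays both for the number of blocks and for their length. Mimic-Rewind uses the lengths $1,2,4,\dots$ in turn, one for each *level*. Longer blocks use up the data more slowly, but they let the virtual time wander further. Before a level runs out of data, the learner skips ahead in virtual time and moves to the next level.

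We cut the demonstrations by the same random rule that tells the learner to move on. Each level then imitates a matching piece of the expert's trajectory.

Set
$$\Lambda=\lceil3\log(2SHN)\rceil,\qquad L=\lceil\log_2H\rceil,\qquad n=\Big\lfloor\frac N{4L+4}\Big\rfloor,\qquad k=10^4\Lambda^2 .$$
If $n<16\Lambda$, output any policy. Otherwise let $\lambda<1$ be the power of two in $[8\Lambda/n,16\Lambda/n)$. Level $\ell\in\{0,\dots,L\}$ has block length $W=2^\ell$ and tolerance $M_\ell=2\Lambda2^\ell$. It receives its own three disjoint batches of trajectories: a *calibration batch* of size $2n$, a *tape batch* of size $n$, and a *jump batch* of size $n$.

### 5.1 Cutting the demonstrations

Attach independent uniform marks $U_{\ell,t}\in[0,1]$ to each trajectory. We define cut times $1=\tau_0\le\tau_1\le\dots\le\tau_{L+1}\le H+1$ one level at a time.

Fix $\ell$ and write $\sigma=\tau_\ell$. Let $v_t$ be the cell of $(t,s_t)$. Let $m_t$ be the number of $u\in[\sigma,t)$ with $v_u=v_t$. A *table* $q$ assigns to each cell a value in $\{\lambda,2\lambda,4\lambda,\dots,1\}$. It defines the stopping time
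$$\tau=\min\{t\in[\sigma,H]:U_{\ell,t}\le2^{-m_t}q(v_t)\},\tag{1}$$
with $\tau=H+1$ if there is no such $t$.

Let $b_q(v)$ be the probability that the trajectory visits $v$ at some time in $[\sigma,\tau]$. Let $E_q(v)$ be the event that it stops at its first such visit, and set
$$\kappa_q(v)=\Pr(E_q(v))=q(v)\,b_q(v).$$
Call $q$ *good* if every cell $v$ satisfies
$$\kappa_q(v)\le8\lambda,\qquad\text{and}\qquad\kappa_q(v)\ge\lambda\ \text{ unless }q(v)=1.\tag{2}$$

To find a good table, draw $n'\sim\mathrm{Poi}(n)$ and keep the first $\min\{n',2n\}$ trajectories of the calibration batch. Let $C_q(v)$ count those in $E_q(v)$. Start from $q\equiv\lambda$. While some cell has $q(v)<1$ and $C_q(v)<2n\lambda$, double $q(v)$. Call the result $q_\ell$, and define $\tau_{\ell+1}$ by (1) with $q=q_\ell$.

**Lemma 1.** *Given $q_0,\dots,q_{\ell-1}$, the table $q_\ell$ is good with probability at least $1-2SHNe^{-\Lambda}$.*

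From now on we condition on all the tables and assume that they are good. Define the sub-probability measure
$$\nu_\ell(t,s)=\Pr(\tau_\ell=t,\ s_t=s),\qquad t\le H.$$
Summing the stopping probabilities over successive visits to a cell $v$ of level $\ell$ gives
$$\nu_{\ell+1}(v)\le b_{q_\ell}(v)\sum_{m\ge0}2^{-m}q_\ell(v)\le16\lambda.\tag{3}$$

### 5.2 Mimicking one level with no bias

The *segment* of a trajectory at level $\ell$ is the list of its records $(u,s_u,a_u)$ for $\tau_\ell\le u<\tau_{\ell+1}$, in **decreasing** order of $u$. A *tape* is a sequence of such lists, and its first list is called the *current segment*. The initial tape is $(\emptyset,X_1,\dots,X_n)$, where the $X_i$ are the segments of the tape batch.

The learner keeps a clock $c$ that advances by one with each action. It stays near this clock by slightly favoring records whose time is close to $c$. Let $\mu(o)\propto2^{-|o|/W}$ be a distribution on the integers. For $u$ in a block $B$, define
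$$\alpha(u,c)=\frac{\mu(u-c)}{\max_{u'\in B}\mu(u'-c)}\in[1/2,1].$$

**Rewind at level $\ell$, from virtual time $t$ and state $s$.** Draw $o\sim\mu$ and set $c=t-o$. While $t\le H$, make the following *move*.

1. If $|t-c|>M_\ell$, give up.
2. Let $v$ be the cell of $(t,s)$, and let $m$ be the number of records of the current segment in $v$. With probability $2^{-m}q_\ell(v)$, *exit* at $(t,s)$.
3. Scan the tape from the front. Accept each record $(u,s,a)$ in $v$ independently with probability $\alpha(u,c)$, and stop at the first acceptance. If the tape ends first, give up.
4. Delete everything before the accepted record, so that this record heads the current segment. Play $a$, observe $s'$, and set $(t,s,c)\leftarrow(u+1,s',c+1)$.

The *ideal* rewind omits step 1 and uses an infinite tape of independent segments. In Lemmas 2–4 the input $(t,s)$ is drawn from $\nu_\ell$, independently of the tape and jump batches of level $\ell$. With the remaining probability, nothing happens.

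**Lemma 2.** *The ideal rewind has expected total reward exactly*
$$J_\ell:=\mathbb E_{\pi^*}\sum_{\tau_\ell\le t<\tau_{\ell+1}}r(s_t,a_t).$$
*Its exit point has law exactly $\nu_{\ell+1}$. The expected number of moves that begin with $|t-c|>M_\ell$ is at most $He^{-\Lambda}$.*

**Lemma 3.** *The ideal rewind reads beyond $X_n$ with probability at most $e^{-\Lambda}$.*

Lemma 3 is the purpose of the lower bound in (2). A cell that takes a long scan to find is also a cell where the learner is likely to exit.

### 5.3 Gaining time between levels

A rewind at level $\ell\ge1$ may fall behind by $2M_\ell$ steps, and missing the deadline by one step can lose the whole reward. The learner must therefore gain $2M_\ell$ steps beforehand, while almost preserving its distribution. It does so by shifting ranks.

**Jump at level $\ell\ge1$, from $(t,s)$.** List the times $\tau_\ell\le H$ of those trajectories in the jump batch that have $s_{\tau_\ell}=s$. Add $t$ to the list and sort it in increasing order, breaking ties uniformly at random. Let $t'$ be the entry $k$ places after the added one. If there is none, or if $t'<t+2M_\ell$, give up. Otherwise set the virtual time to $t'$. No action is played.

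**Lemma 4.** *Let $\nu'_\ell$ be the sub-probability law of $(t',s)$ after a successful jump. Then $\nu'_\ell\le\nu_\ell$ pointwise, and their total masses differ by at most*
$$\eta:=\sum_s\min\{k/n,\,p(s)\}+SHe^{-\Lambda}.$$

This is where the factor $H$ disappears. Every cell may send mass of order $\lambda$ to the next level, but that mass is passed along. Only the last $k$ entries for each state are lost.

> **Algorithm 1: Mimic-Rewind**
>
> *Training.* Compute $q_0,\dots,q_L$ in order, and cut the tape and jump batches.
>
> *Acting.* Rewind at level $0$ from $t=1$ and the initial state. After an exit from level $\ell<L$, jump at level $\ell+1$ and then rewind at level $\ell+1$.
>
> *Stopping.* After giving up, reaching $t=H+1$, or exiting level $L$, play a fixed action for the rest of the episode.

## 6 Future work

We do not know whether any dependence on $H$ is necessary in Theorem 1 when $R\le1$. Our policy uses memory, and it is open whether an offline learner that must output a Markov policy can reach the same rate. We do not expect the exponent in Corollary 1(c) to be optimal. Finally, the method copies actions between visits to the same state, and an analogue under function approximation would need a new idea.

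## Appendix A

We use the standard Chernoff bounds for a binomial or Poisson variable $Z$. If $\mathbb EZ\le x$, then $\Pr(Z\ge2x)\le e^{-x/3}$. If $\mathbb EZ\ge x$, then $\Pr(Z\le x/2)\le e^{-x/8}$.

### A.1 Proof of Theorem 1

Each table takes at most $SH\log_2(1/\lambda)$ doublings, and each move scans at most $NH$ records. So the running time is polynomial.

Note that $L+1\le\Lambda$. If $n<16\Lambda$, then $N<64\Lambda^2$, and the claim follows from $J(\pi^*)\le R$ and $\varepsilon_N\ge1/N$. Assume now that $n\ge16\Lambda$. Then $n\ge N/(8\Lambda)$, so $\eta\lesssim\Lambda^3\varepsilon_N$. By Lemma 1, all tables are good except with probability $\lesssim\Lambda/N$, and this event costs $\lesssim R\Lambda/N$. Condition on good tables.

**The deadline is met.** Define the *lead* as the virtual time minus the index of the actual step about to be played. At level $0$ the blocks are single times, so the lead stays $0$.

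A successful jump at level $\ell$ adds at least $2M_\ell$ to the lead. In the rewind that follows, $c$ advances with the actual time, and $|t-c|\le M_\ell$ at every move that passes step 1. At such moves the lead is therefore at most $2M_\ell$ below its value just after the jump. By induction, the lead is nonnegative at every move that plays an action or exits. These moves have $t\le H$, so all actions chosen by rewinding fit within the episode.

**Values of the levels.** Run the procedure with no time limit, and count only the reward of actions chosen by rewinding. Let $f_\ell(t,s)$ be the expected reward, including all later levels, when it starts with the rewind at level $\ell$. Let $g_\ell(t,s)$ be the same quantity when it starts with the jump, and set $g_{L+1}=0$. These expectations include the tape and jump batches. Write $\nu f$ for the integral of $f$ against $\nu$.

Since the deadline is met and $r\ge0$, we have $\mathbb EJ(\widehat\pi)\ge\nu_0f_0$. By the same argument about the lead, $g_\ell$ involves at most $H$ actions and $f_\ell$ at most $H+2M_\ell$. Any $H$ consecutive steps earn at most $R$ in expectation, so
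$$g_\ell\le R,\qquad f_\ell\le R\,(2+2M_\ell/H).$$

**One rewind.** Couple the actual and ideal rewinds, started from $\nu_\ell$. By Lemmas 2 and 3, they agree outside an event of probability at most $2He^{-\Lambda}$.

The clock takes distinct values, so at most $H+2M_\ell\le9\Lambda H$ ideal moves begin with $|t-c|\le M_\ell$. The expected number of other moves is at most $He^{-\Lambda}$. Each move earns at most $R$, and $g_{\ell+1}\le R$. The batches of later levels are independent of this rewind. Lemma 2 therefore gives
$$\nu_\ell f_\ell\ \ge\ J_\ell+\nu_{\ell+1}g_{\ell+1}-21R\Lambda H^2e^{-\Lambda}.\tag{4}$$

**One jump.** For $1\le\ell\le L$, Lemma 4 and the independence of the batches give
$$\nu_\ell g_\ell=\nu'_\ell f_\ell\ \ge\ \nu_\ell f_\ell-\eta R\,(2+2M_\ell/H).\tag{5}$$
Since $2^L\le2H$, we have $\sum_{\ell=1}^L(2+2M_\ell/H)\le18\Lambda$.

**Summing.** Level $L$ has a single block. By (3),
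$$\Pr(\tau_{L+1}\le H)\le\sum_s\min\{16\lambda,p(s)\}\le\eta .$$
Since $\tau_{L+1}$ is a stopping time, $J(\pi^*)\le\sum_{\ell=0}^LJ_\ell+R\eta$. Chaining (4) and (5) yields
$$J(\pi^*)-\nu_0f_0\le(1+18\Lambda)R\eta+21R\Lambda^2H^2e^{-\Lambda}\lesssim R\Lambda^4\varepsilon_N.\qquad\blacksquare$$

### A.2 Proof of Corollary 1

(a) Both vectors have total mass $H$, so their $\ell_1$ distance is $2\max_{0\le r\le1}\langle r,d^{\pi^*}-\mathbb Ed^{\widehat\pi}\rangle$. The learner does not depend on $r$, so Theorem 1 bounds this maximum.

(b) The suboptimality is nonnegative, so Markov's inequality applies.

(c) Run the algorithm on $\lceil2\log(1/\delta)/\epsilon^2\rceil$ disjoint datasets of size $\widetilde O(S/\epsilon)$, so that each output has expected suboptimality at most $\epsilon R/2$. Follow a uniformly chosen output. The resulting value is an average of independent variables in $[0,R]$, and Hoeffding's inequality gives the claim. $\blacksquare$

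### A.3 Proof of Theorem 2

(a) Make every state absorbing. Give $S-1$ states initial probability $\epsilon=\min\{1/S,1/(2N)\}$ each. Let $r(s,a)=\mathbf 1\{a=\theta_s\}$ for independent uniform actions $\theta_s$, and let the expert play $\theta_s$.

Each of these states is missing from the data with probability $(1-\epsilon)^N\ge1/2$. Starting from a missing state, the learner loses $H/2$ on average over $\theta$. The average suboptimality is at least $(S-1)\epsilon H/4$.

(b) Let $p_1,\dots,p_K$ be the first $K=2\lceil\log_2(2H)\rceil$ primes. Their sum is $O(\log^3H)$. Use a starting state $w$, a set of $m=\lfloor S/2\rfloor$ decision states, and cycles $\{j\}\times\mathbb Z_{p_j}$ for $j\le K$. Any remaining states are unreachable. Put $\epsilon=\min\{1/(2N),1/(2mH)\}$. For each decision state $x$, draw an independent uniform permutation $\theta_x$ of $\mathcal A=\{1,\dots,2H\}$.

The transitions are time-invariant:

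- From $w$, move to each decision state with probability $\epsilon$, and otherwise stay.
- From $x$ under action $a$, move to $(j,\ \theta_x(a)+1\bmod p_j)$ for a uniform $j$.
- From $(j,z)$, move to $(j,z+1)$.

The reward at time $t$ is $1$ at the states $(j,\ t\bmod p_j)$ and $0$ elsewhere.

Playing $a$ at $(t,x)$ earns $H-t$ times the fraction of the primes that divide $\theta_x(a)-t$. The expert plays $\theta_x^{-1}(t)$, which earns $H-t$ and is optimal. At other states it plays action $1$. A nonzero integer of absolute value below $2H$ has at most $K/2$ prime factors, so every other action at $(t,x)$ loses at least $(H-t)/2$.

For $2\le t\le H$, the pair $(t,x)$ has probability $\epsilon(1-m\epsilon)^{t-2}\in[\epsilon/2,\epsilon]$ under any policy. It is missing from the data with probability at least $1/2$. The law of the expert's states does not depend on $\theta$. So when the pair is missing, $\theta_x^{-1}(t)$ is conditionally uniform on at least $H+1$ actions, and the learner errs with probability at least $1/2$. The average suboptimality is at least
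$$\sum_{t=2}^H m\cdot\frac\epsilon2\cdot\frac14\cdot\frac{H-t}2\ \gtrsim\ \min\{H,SH^2/N\}.$$

For the last claim, replace the cycles by two absorbing states with constant rewards $1$ and $0$. At $(t,x)$, let $\theta_x^{-1}(t)$ lead to the first and every other action to the second. The same calculation applies. $\blacksquare$

### A.4 Proof of Theorem 3

Let $F$ be the number of records. With $d_t(s)=\Pr_{\pi^*}(s_t=s)$,
$$\mathbb EF=n\sum_{t,s}d_t(s)(1-d_t(s))^n\le SH.$$

Let $\phi_j(t,s;h)$ be the learner's expected reward over $h$ actual steps, from state $s$ with memory $(t,j)$. As a function of the data, it depends only on $D_1$ and the first $j$ records. It is $1$-Lipschitz in $h$, because the learner's actions do not depend on $h$. Write $\phi_j(t,s)=\phi_j(t,s;H-t+1)$. If record $j$ is $(t_j,s,a)$, define
$$y_j=r(s,a)+\sum_{s'}P(s'\mid s,a)\,\phi_j(t_j+1,s'),\qquad\delta_j=y_j-\phi_{j-1}(t_j,s).$$
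Both terms of $\delta_j$ lie in $[0,H]$.

**The $\delta_j$ telescope within a cell.** Let $j'$ be the previous record in the cell of record $j$. From state $s$ with memory $(t_j,j-1)$, the learner copies record $j'$. So $\phi_{j-1}(t_j,s)$ and $y_{j'}$ are values of the same behavior, over numbers of steps that differ by at most $W$. Hence $|\delta_j-(y_j-y_{j'})|\le W$. There are at most $SW$ cells, so
$$\Big|\sum_j\delta_j\Big|\le SWH+WF.\tag{6}$$

**The $\delta_j$ measure the suboptimality.** Along trajectory $i$ of $D_2$, let $j(t)$ count all records listed before its step $t$. Consider
$$r(s_t,a_t)+\phi_{j(t+1)}(t+1,s_{t+1})-\phi_{j(t)}(t,s_t).$$
Given $D_1$ and the data up to $a_t$, its mean is $\delta_j$ if this step is record $j$, and $0$ if $(t,s_t)$ is known. Let $Z_i$ be the sum of the $\delta_j$ in trajectory $i$, and let $\mathcal F_i$ be generated by $D_1$ and the first $i$ trajectories. Summing over $t$ gives
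$$\mathbb E[Z_i\mid\mathcal F_{i-1}]=J(\pi^*)-J(\pi^{(i)}).$$

Now sum only over the steps after record $j$. Given the data up to that record, the later $\delta$'s in the same trajectory have total mean equal to the expected reward from step $t_j$ onward, minus $y_j$. This lies in $[-H,H]$. Expanding the squares gives
$$\sum_i\mathbb EZ_i^2\le3H^2\,\mathbb EF\le3SH^3 .$$

Finally,
$$n\,\big(J(\pi^*)-J(\widehat\pi)\big)=\sum_j\delta_j-\sum_i\big(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]\big).$$
By (6) and the orthogonality of martingale differences, the expected absolute value of the right side is at most $2SHW+\sqrt{3SH^3}\le6SH^{3/2}$. The claim follows from $n\ge N/3$. $\blacksquare$

### A.5 Proof of Lemma 1

Since $\Pr(n'>2n)\le e^{-\Lambda}$, at that cost we may assume that all $n'$ marked trajectories are used. They form a Poisson process.

Say that $q$ *satisfies* $v$ if $q(v)=1$ or $C_q(v)\ge2n\lambda$. Lowering a table can only delay stopping. Hence
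$$q'\le q\ \text{ and }\ q'(v)=q(v)\quad\Longrightarrow\quad E_q(v)\subseteq E_{q'}(v).\tag{7}$$
By (7), the doubling procedure never exceeds a table that satisfies all cells. Its output $\widehat q$ is therefore the least such table. In the same way, for each cell $v$ and allowed value $x$, there is a least table $q^{v,x}$ that equals $x$ at $v$ and satisfies all other cells.

**The count at $v$ under $q^{v,x}$ is Poisson.** Fix a table $q$ with $q(v)=x$. The event $\{q^{v,x}=q\}$ is determined by the counts $C_{q'}(w)$ with $w\ne v$, $q'\le q$ and $q'(v)=x$. By (7), a trajectory in $E_q(v)$ stops in $v$ under every such $q'$, so it contributes to none of these counts. The event therefore depends only on the sample points outside $E_q(v)$. Conditionally on it,
$$C_q(v)\sim\mathrm{Poi}(n\kappa_q(v)).$$

There are at most $SHN$ pairs $(v,x)$, and $n\lambda\ge8\Lambda$. By the Chernoff bounds, with probability at least $1-SHNe^{-\Lambda}$, every $q=q^{v,x}$ obeys
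$$C_q(v)\ge2n\lambda\ \Rightarrow\ \kappa_q(v)\ge\lambda,\qquad\quad C_q(v)<2n\lambda\ \Rightarrow\ \kappa_q(v)\le4\lambda.\tag{8}$$
Assume (8), fix $v$, and let $x=\widehat q(v)$.

**Lower bound in (2).** Suppose $x<1$. By minimality, $q^{v,x}\le\widehat q$. By (7), $q^{v,x}$ also satisfies $v$, so $q^{v,x}=\widehat q$. Now (8) gives $\kappa_{\widehat q}(v)\ge\lambda$.

**Upper bound in (2).** If $x=\lambda$, then $\kappa_{\widehat q}(v)\le\lambda$. Otherwise let $q'=q^{v,x/2}$. Halving $\widehat q$ at $v$ leaves all other cells satisfied, so $q'\le\widehat q$. Since $\widehat q$ is least, $q'$ does not satisfy $v$. By (8),
$$\kappa_{\widehat q}(v)=x\,b_{\widehat q}(v)\le x\,b_{q'}(v)=2\kappa_{q'}(v)\le8\lambda.\qquad\blacksquare$$

### A.6 Proof of Lemma 2

The ideal rewind is a Markov chain on configurations $(t,s,c,T)$, where $t\le H$ and $T$ is the remaining tape. Let $\mathsf K$ be its sub-probability kernel and $\mathsf m_0$ its initial measure. We identify its occupation measure $\sum_{j\ge0}\mathsf m_0\mathsf K^j$.

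Take one more independent marked expert trajectory. Write $\sigma=\tau_\ell$ and $\tau=\tau_{\ell+1}$ for its cut times, $e_t=(t,s_t,a_t)$ for its records, and $X_0$ for its segment. For $\sigma\le t\le\tau$, let
$$T_t=\big((e_{t-1},\dots,e_\sigma),X_1,X_2,\dots\big).$$
Define a measure of total mass at most $H$ by
$$\mathsf m(f)=\mathbb E\sum_{t=\sigma}^{\min\{\tau,H\}}\ \sum_{c\in\mathbb Z}\mu(t-c)\,f(t,s_t,c,T_t).\tag{9}$$
The terms with $t=\sigma$ make up $\mathsf m_0$. We apply one move to $\mathsf m$.

**Exiting.** At the configuration $(t,s_t,c,T_t)$ the exit probability is $2^{-m_t}q_\ell(v_t)$. The mark $U_{\ell,t}$ is independent of this configuration and of the event $\{\sigma\le t\le\tau\}$, so we may use it to decide the exit. By (1), the exiting measure is $\nu_{\ell+1}$. The surviving measure is (9) restricted to $t<\tau$.

**Scanning.** The scan depends only on the cell $v$, the clock $c$ and the tape. Fix $v$, $c$ and a bounded function $\Phi$ of tapes. Let $G(T)$ be the expectation of $\Phi$ at the tape that remains after scanning $T$ and deleting, counting $0$ if no record is ever accepted.

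The tape $T_{t+1}$ is $T_t$ with $e_t$ placed in front. Therefore
$$G(T_{t+1})-G(T_t)=\mathbf 1\{v_t=v\}\,\alpha(t,c)\,\big(\Phi(T_{t+1})-G(T_t)\big).$$
Sum this over $\sigma\le t<\tau$. The left side telescopes to
$$G(X_0,X_1,\dots)-G(\emptyset,X_1,X_2,\dots).$$
This has mean zero, because a scan skips an empty segment and the $X_i$ are i.i.d. Within one block, $\alpha(t,c)$ is proportional to $\mu(t-c)$. Hence
$$\mathbb E\sum_{\sigma\le t<\tau:\ v_t=v}\mu(t-c)\,G(T_t)=\mathbb E\sum_{\sigma\le t<\tau:\ v_t=v}\mu(t-c)\,\Phi(T_{t+1}).$$
Sum over $v$. After the scan, the measure of the pair (clock, tape) is the one that gives weight $\mu(t-c)$ to $(c,T_{t+1})$ for $\sigma\le t<\tau$, averaged over the trajectories.

**Acting.** The record at the head of $T_{t+1}$ is $e_t$. So the reward of this move, integrated against $\mathsf m$, is $J_\ell$.

The learner's next state has law $P(\cdot\mid s_t,a_t)$. This is also the law of $s_{t+1}$ given $T_{t+1}$ and the event $\{\sigma\le t<\tau\}$. Indeed, both are determined by the trajectory up to $a_t$, the marks and the other segments. The new configuration may thus be taken to be $(t+1,s_{t+1},c+1,T_{t+1})$, and it is discarded if $t=H$. Its weight is $\mu(t-c)=\mu((t+1)-(c+1))$. These are exactly the terms of (9) with time greater than $\sigma$, so
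$$\mathsf m=\mathsf m_0+\mathsf m\mathsf K .$$

**Conclusion.** Iterating gives $\mathsf m=\sum_{j<i}\mathsf m_0\mathsf K^j+\mathsf m\mathsf K^i$. Each move increases $c$ by one, and $\mathsf m\mathsf K^i\le\mathsf m$. So the mass of $\mathsf m\mathsf K^i$ is at most $\mathsf m(c\le-i/2)+\mathsf m(c>i/2)$, which tends to $0$.

Thus $\mathsf m$ is the occupation measure, and the claims on the reward and the exit law follow from the computations above. Finally,
$$\mathsf m(|t-c|>M_\ell)\le H\,\mu(|o|>M_\ell)\le H\,2^{-2\Lambda}\le He^{-\Lambda}.\qquad\blacksquare$$

### A.7 Proof of Lemma 3

Let $I$ be the original index of the current segment, so $I=0$ at the start. Given the run so far and $X_1,\dots,X_I$, the segments $X_{I+1},X_{I+2},\dots$ are unread and i.i.d.

Consider a move in a cell $v$, with $q=q_\ell(v)$ and with $m$ records of the current segment in $v$. If $q=1$, then by (1) no segment has a record in $v$. So $m=0$ and the learner exits.

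Otherwise $q\le1/2$. By (2), a new segment has a record in $v$ with probability $(1-q)\,b_{q_\ell}(v)\ge\lambda/(2q)$. It therefore yields an acceptance with probability $\beta\ge\lambda/(4q)$. The scan leaves the current segment with probability at most $2^{-m}$. In that case $I$ grows by a geometric variable $\Gamma\ge1$ with parameter $\beta$. For $z=(1-\lambda/8)^{-1}$,
$$\mathbb Ez^\Gamma=\frac{\beta}{\beta-\lambda/8}\le\frac1{1-q/2}\le1+q .$$

Let $Y=z^I$ until the learner exits, and $Y=0$ afterwards. In conditional expectation, a move multiplies $Y$ by at most
$$(1-2^{-m}q)(1+2^{-m}q)\le1 .$$
So $Y$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, $I$ ever exceeds $n$ with probability at most $z^{-n}\le e^{-\lambda n/8}\le e^{-\Lambda}$. $\blacksquare$

### A.8 Proof of Lemma 4

Realize the input as the point $(\tau_\ell,s_{\tau_\ell})$ of an additional independent trajectory. A trajectory with $\tau_\ell=H+1$ has no point. The $n+1$ trajectories are exchangeable, so we may sort all their points, separately for each state, and then choose the input trajectory uniformly.

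The map that sends a point to its $k$-th successor is injective. Each of the $n+1$ trajectories is therefore the destination with conditional probability at most $1/(n+1)$. Taking expectations gives $\nu'_\ell\le\nu_\ell$.

It remains to bound the probability of giving up. If state $s$ has $N_s$ points, then $\min\{k,N_s\}$ of them have no $k$-th successor. Since $\mathbb EN_s\le(n+1)p(s)$, this case has probability at most $\sum_s\min\{k/n,p(s)\}$.

In the other case $t'<t+2M_\ell$, so some state has more than $k$ points in an interval of $2M_\ell$ times. Such an interval meets at most $8\Lambda+1\le9\Lambda$ blocks of level $\ell-1$. By (3), the number of points for a given state and interval is binomial with mean at most
$$2n\cdot9\Lambda\cdot16\lambda\le4608\Lambda^2\le k/2 .$$
It exceeds $k$ with probability at most $e^{-k/6}\le e^{-\Lambda}$. A union bound over the $SH$ choices of state and starting time completes the proof. $\blacksquare$
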